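# LOCAL TUNING ON FRACTIONAL BROWNIAN OBJECTIVES: FIXED VERSUS GROWING RELIABILITY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tuning replaces the Hölder constant in a one-dimensional global search by estimates taken from neighbouring trials. These estimates are bounded below by a safeguard $\xi$ and multiplied by a reliability parameter $r$. We analyse the technique on objectives that are the sum of a $\beta$-Hölder function and a fractional Brownian path of Hurst index $\beta$. For the algorithm of Lera and Sergeyev, run with an exponent $1/N\le\beta$, three results are proved. If $r$ is fixed and $\beta>1/N$, the probability of converging to the global minimum tends to zero with $\xi$, although the objective satisfies the Hölder condition. If $r$ is fixed and $\beta=1/N$, the error after $n$ trials is almost surely $(\ln n)^{-(N+1)/(2N^2)+o(1)}$. If $\xi=0$ and $r$ grows at a suitable subpolynomial rate, the error is almost surely $\exp(-n^{1-o(1)})$ for every $\beta\ge1/N$. No method converges faster than exponentially on these objectives.

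*AMS subject classification:* 65K05, 90C26, 60G22.

*Key words:* Global optimization, Hölder functions, local tuning, reliability parameter, fractional Brownian motion.

## 1 Introduction

The problem studied here is to find

$$f^*=\min\{f(x):\ x\in[0,1]\} \tag{1.1}$$

from values of $f$, by methods designed for the condition

$$|f(x)-f(y)|\le h|x-y|^{\alpha},\qquad \alpha=1/N,\quad N>1. \tag{1.2}$$

Gourdin et al. [6] treated the case of a known $h$. Lera and Sergeyev [9] simplified their method and equipped it with the *local tuning* of [13]. Each subinterval receives its own estimate of the constant, which is at least $\xi$ and is multiplied by $r$. In the experiments of [9], made with $\xi=10^{-8}$, this often saves an order of magnitude.

The theory in [9] gives convergence when $r$ exceeds some $r^*$, and no rate. The safeguard alone ensures such convergence once $r\xi>h$, but then nothing is left of the tuning. So two questions remain: whether the local estimates can be trusted, and how much they accelerate the search.

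We answer both for the random objectives

$$f=g+\sigma B. \tag{1.3}$$

Here $B$ is fractional Brownian motion with Hurst index $\beta\in[\alpha,1)$, $g$ is any deterministic $\beta$-Hölder function, and $\sigma>0$ may be arbitrarily small. For $\beta>\alpha$, condition (1.2) holds almost surely (a.s.), and the local constants on short intervals are much smaller than $h$. This is the situation for which local tuning is intended. For $\beta=\alpha$, condition (1.2) fails only by a logarithmic factor.

Let $e_n$ be the best of the first $n$ values minus $f^*$. For Algorithm 2.3 of [9] we obtain the following.

i) *Fixed $r$, however large.* If $\beta>\alpha$, the probability that $e_n\to0$ tends to zero as $\xi\to0$, and equals zero for $\xi=0$ (Theorem 4.5). If $\beta=\alpha$, then a.s. $e_n=(\ln n)^{-(N+1)/(2N^2)+o(1)}$ for every $\xi$ (Theorem 4.6). A uniform grid, with error at most $n^{-\alpha+o(1)}$, is far better.

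ii) *Growing $r$.* Let $\xi=0$ and use, for instance, $r=\exp((\ln k)^{4/5})$ at iteration $k$. Then a.s. $e_n=\exp(-n^{1-o(1)})$ for every $\beta\in[\alpha,1)$, and the method need not know $\beta$ (Theorem 5.1). The exponent $1$ is optimal among all methods (Corollary 3.5). Search accuracy $\varepsilon$ is reached in at most $(\ln(1/\varepsilon))^{1+o(1)}$ trials. When $\beta>\alpha$, the algorithm of [9] that is given the exact global constant needs a power of $1/\varepsilon$ (Proposition 5.2).

The theorems are proved for a scheme that also contains the information algorithm with local tuning and allows any fixed number of neighbours.

It is known that methods with estimated constants can be misled by specially constructed functions [8], [14]. In i) the failure is typical. For Brownian motion of known variance, Calvin et al. [4] obtained every polynomial rate, Grill et al. [7] obtained accuracy $\varepsilon$ with $O(\ln^2(1/\varepsilon))$ expected trials, and Calvin [3] proved the lower bound $\exp(-cn/\ln n)$. The methods of [1], [11] adapt to unknown smoothness by ranking cells and estimate no constants. None of these works analyses local tuning.

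Section 2 describes the algorithms and Section 3 collects properties of (1.3). Sections 4 and 5 treat fixed and growing $r$, and Section 6 contains final remarks.

## 2 The algorithms

A *trial* is an evaluation of $f$. The first $k$ trial points $x^1,\dots,x^k$ divide $[0,1]$ into a family $\mathcal P_k$ of intervals. Let $f_k^*$ be the least of the $k$ values, so that $e_k=f_k^*-f^*$. For $I=[u,v]\in\mathcal P_k$ put

$$z(I)=\min\{f(u),f(v)\},\qquad d(I)=|f(u)-f(v)|,\qquad H(I)=d(I)/|I|^\alpha .$$

Fix an integer $q\ge1$, numbers $\theta\in[\alpha,1]$, $\xi\ge0$, $a\in(0,1]$, $\kappa\in(0,1/2]$, and reliability parameters $r_k\ge1$.

**Local tuning scheme (LT).**

STEP 0. Make trials at $x^1=0$ and $x^2=1$. Iteration $k\ge2$ consists of the following steps.

STEP 1. Let $H^k$ and $\Delta_k$ be the maxima of $H(I)$ and $|I|$ over $\mathcal P_k$. The *window* of $I$ consists of $I$ and its $q$ nearest intervals on each side, as far as they exist. Let $\lambda(I)$ be the maximum of $H$ over the window, and set

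$$\gamma(I)=H^k|I|^\theta/\Delta_k^\alpha,\qquad m(I)=\max\{\lambda(I),\gamma(I),\xi\}. \tag{2.1}$$

STEP 2. Give each interval a characteristic $M(I)$ satisfying

$$a\,r_k\,m(I)|I|^\alpha\le z(I)-M(I)\le r_k\,m(I)|I|^\alpha. \tag{2.2}$$

STEP 3. Select an interval $I$ of least characteristic. Choose $x^{k+1}$ so that it splits $I$ into two parts, each of length at least $\kappa|I|$.

All choices are measurable functions of the previous results. We study the infinite trial sequence. The method *reaches search accuracy* $\varepsilon$ when it first selects an interval of length at most $\varepsilon$, which is the stopping rule of [9].

ALGORITHM 2.1 (Algorithm 2.3 of [9]). Take $q=\theta=1$ and $r>1$. The trial point and the characteristic are

$$y=\frac{u+v}2-\frac{(f(v)-f(u))|I|^{1-\alpha}}{2rm(I)},$$

$$M(I)=\min\{f(u)-rm(I)(y-u)^\alpha,\ f(v)-rm(I)(v-y)^\alpha\}. \tag{2.3}$$

Since $m(I)\ge H(I)$, this is an LT method with $\kappa=(1-1/r)/2$ and $a=\kappa^\alpha$.

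ALGORITHM 2.2 (information type, see [13], [15]). Take $r>1$, put $P=rm(I)|I|^\alpha$, and select the interval maximizing $R=P+d(I)^2/P-2(f(u)+f(v))$. The trial is displaced from the midpoint by $(d(I)/m(I))^N/(2r)$. For $M=-R/4$ we have $z-M=(P-d)^2/(4P)$. So this is an LT method with the same $\kappa$ and $a=\kappa^2$.

In both cases the same $a$ and $\kappa$ remain valid if $r$ is increased during the search.

Three properties of LT will be used repeatedly. First, $H(I)\le m(I)\le\max\{H^k,\xi\}$. Second, a trial that splits $I$ is at distance at least $\kappa|I|$ from all earlier trial points. Hence at most $1/(\kappa\ell)$ intervals of length at least $\ell$ are ever split. Third, an interval ending at a best trial point has characteristic at most $f_k^*$. So the selected interval satisfies

$$z(I)-f_k^*\le r_k\,m(I)|I|^\alpha. \tag{2.4}$$

From now on $f$ is given by (1.3), and

$$\alpha\le\beta<\min\{1,\alpha+\theta\}. \tag{2.5}$$

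For Algorithm 2.1 this means $\alpha\le\beta<1$.

## 3 Properties of the objective function

We regard $B$ as the continuous centred Gaussian process on $\mathbf R$ with $B(0)=0$ and $E(B(s)-B(t))^2=|s-t|^{2\beta}$. Dividing $f$ and $\xi$ by $\sigma$, we assume $\sigma=1$. The letters $c,C$ denote positive constants, which may depend on the path only where this is stated. We write $\operatorname{osc}(f,I)=\max_I f-\min_I f$.

The following standard facts are used (see [2] for the general Gaussian theory).

- The paths are Hölder continuous with every exponent below $\beta$. The process is self-similar, and its increments are stationary and ergodic, with spectral density $c|\omega|^{-1-2\beta}$.
- The Cameron–Martin space, with norm $\|\cdot\|$, contains $\chi-\chi(0)$ for each smooth compactly supported $\chi$.
- If $|F(B+\varphi)-F(B)|\le K\|\varphi\|$ for all $\varphi$ in that space, then $P(|F-EF|>t)\le2\exp(-t^2/(2K^2))$.

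Let $\mathcal F_k$ be the information given by the first $k$ trials of a sequential method. Given $\mathcal F_k$, the path has the Gaussian law obtained by treating the trial points as fixed. Pitt's inequality [12] states that $\operatorname{Var}(B(x)\mid B(s),\,|s-x|\ge\rho)\ge c\rho^{2\beta}$ for $\rho\le|x|$. Therefore

$$\operatorname{Var}(f(x)\mid\mathcal F_k)\ge c\operatorname{dist}(x,\{0,x^1,\dots,x^k\})^{2\beta}. \tag{3.1}$$

In particular, in LT all $d(I)$ are positive a.s., so $\xi=0$ causes no difficulty.

The first lemma gives a bound that depends on the number of trials, however short the intervals are. For bisection of a Brownian path, bounds of this kind appear in [4].

LEMMA 3.1. *For every LT method, a.s. for all large $n$,*

$$\operatorname{osc}(f,I)\le C\sqrt{\ln n}\,|I|^\beta,\qquad I\in\mathcal P_k,\quad k\le n.$$

PROOF. For a dyadic interval $W=[u,v]\subset[0,1]$ put

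$$D_W=|W|^{-\beta}\big(2B(\tfrac{u+v}2)-B(u)-B(v)\big).$$

We first check that, for finite sums,

$$\operatorname{Var}\sum a_WD_W\le C\sum a_W^2. \tag{3.2}$$

Let $A_j^2$ be the sum of the $a_W^2$ with $|W|=2^{-j}$. In the spectral representation these intervals contribute a function of modulus $2^{j\beta}|T_j(t)|(2-2\cos(t/2))$. Here $t=2^{-j}\omega$, and $T_j$ is a trigonometric polynomial of mean square $A_j^2$. The squared norm of this contribution on $2^i\le|t|<2^{i+1}$ is at most $C2^{-2\beta i}A_j^2$ for $i\ge0$, and at most $C2^{(3-2\beta)i}A_j^2$ for $i<0$. So its norm on $2^l\le|\omega|<2^{l+1}$ is at most $C2^{-c|l-j|}A_j$. Young's convolution inequality gives (3.2).

Put $\mu_k=E(B\mid\mathcal F_k)$, $Z_W=E(D_W\mid\mathcal F_k)$ and

$$v_W=\operatorname{Var}D_W-\operatorname{Var}(D_W\mid\mathcal F_k)\le4.$$

The number $v_W$ is the squared norm of the projection of $D_W$ on a space of dimension at most $k$, the same for all $W$. By the dual form of (3.2), $\sum v_W\le Ck$.

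Computing $Ee^{\pm tD_W}$ by conditioning gives $E\exp(\pm tZ_W-t^2v_W/2)=1$. Hence

$$E\big[(\cosh tZ_W-1)e^{-t^2v_W/2}\big]=E\big[1-e^{-t^2v_W/2}\big]\le t^2Ev_W/2,$$

and so $\sum_WE(\cosh tZ_W-1)\le Ckt^2e^{2t^2}$. Take $t=\sqrt{\ln k}$. By Markov's inequality, $\sup_W|Z_W|\le6t$ except with probability $O(k^{-3}\ln k)$.

The $Z_W$ are the normalized Faber–Schauder coefficients of $\mu_k$. For a continuous function vanishing at $0$ and $1$, the $\beta$-Hölder constant is at most $C$ times the supremum of these coefficients [5]. So $\mu_k$ has $\beta$-Hölder constant at most $|B(1)|+C\sqrt{\ln k}$.

Given $\mathcal F_k$, the increments of $B-\mu_k$ have variances no larger than those of $B$. The Sudakov–Fernique comparison and concentration give $\operatorname{osc}(B-\mu_k,I)\le C\sqrt{\ln k}\,|I|^\beta$ for all $I\in\mathcal P_k$, except with probability $k^{-2}$. Apply the Borel–Cantelli lemma and add $g$. The finitely many exceptional $k$ are covered by taking $n$ large. □

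The next estimate is known for Brownian motion [7]. It is related to the persistence exponents of Molchan [10].

LEMMA 3.2. *The expected measure $V(u)$ of $\{x\in[0,1]:f(x)\le f^*+u\}$ satisfies $V(u)\le Cu^{1/\beta}$ for all $u>0$.*

PROOF. Fix $x$, and put $Y=f-f(x)$ and $\rho=u^{1/\beta}$. Take a smooth $\chi$ supported in $[-1,1]$ with $0\le\chi\le1=\chi(0)$, and let

$$\varphi(s)=2u\big(1-\chi((s-x)/\rho)\big).$$

By scaling, the Cameron–Martin norm of $\varphi$ for the process $Y$ is bounded independently of $x$ and $u$. Let $S$ be the set of functions that are at least $-u$ on $[0,1]$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$P(Y\in S)^2\le e^{\|\varphi\|^2}P(Y+\varphi\in S)\,P(Y-\varphi\in S).$$

If $Y+\varphi\in S$, then $f(x)\le f^*+3u$. If $Y-\varphi\in S$, then every global minimizer is within $\rho$ of $x$. Taking square roots, integrating in $x$ and using Cauchy–Schwarz again, we get $V(u)^2\le C\rho V(3u)$.

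Thus $w(u)=u^{-1/\beta}V(u)$ satisfies $w(u)^2\le Cw(3u)$. Since $w(u)\le1$ for $u\ge1$, induction gives $w\le\max\{1,C\}$. □

We now show that small hills occur near every point. Fix $\Lambda>2$ and put

$$Q_i(x)=[x-2^{-i},x+2^{-i}]\cap[0,1],$$

$$\Psi(p,\rho)=\min_{|y-p|\le\rho}f(y)-\max_{2\rho\le|y-p|\le\Lambda\rho}f(y).$$

DEFINITION 3.1. *Let $A,\rho,\delta_0,\tau$ be positive and $\rho_i=\rho2^{-i}$. The scale $i$ is good for $x$ if:*

(a) $\operatorname{osc}(f,Q_i(x))\le A2^{-i\beta}$;

(b) $\Psi(p,\rho_i)\ge\rho_i^\beta$ *for some $p$ with* $[p-\Lambda\rho_i,p+\Lambda\rho_i]\subset Q_i(x)$;

(c) $\operatorname{osc}(f,J)<\tau\rho_i^\beta$ *for all intervals $J\subset Q_i(x)$ with* $|J|\le\delta_0\rho_i$.

LEMMA 3.3. *For all $\Lambda>2$ and $\eta,\tau>0$ there are $A,\rho,\delta_0$ with the following property. Let $j\ge1$ and $b=\lceil\eta j\rceil$. With probability at least $1-C2^{-j}$, every $x\in[0,1]$ has at least $b/2$ good scales in $(j,j+b]$.*

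PROOF. Two increments of $B$ over intervals of lengths at most $\ell$ and $\ell'$, where $\ell'\le\ell$, have covariance of modulus at most

$$C(\ell\ell')^\beta(\ell'/\ell)^{\min\{\beta,1-\beta\}}. \tag{3.3}$$

Indeed, if the first interval is $[s,t]$, the covariance is half an increment of $|y-s|^{2\beta}-|y-t|^{2\beta}$. For $\beta\le1/2$ this function is $2\beta$-Hölder with constant $2$. For $\beta>1/2$ its derivative is bounded by $C\ell^{2\beta-1}$.

Let $\ell_i=\ell2^{-i}$ for some $\ell>0$, and consider functionals $\Phi_i$, $j<i\le j+b$, such that

$$|\Phi_i(f+\varphi)-\Phi_i(f)|\le\ell_i^{-\beta}\sup_{|s-t|\le\ell_i}|\varphi(s)-\varphi(t)|.$$

By (3.3), any sum $\sum_i\pm\ell_i^{-\beta}(B(s_i)-B(t_i))$ with $|s_i-t_i|\le\ell_i$ has variance at most $Cb$. Hence $\sum\Phi_i$ is $C\sqrt b$-Lipschitz in the Cameron–Martin norm. So there is $K$, depending only on $\beta$ and $\eta$, such that

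$$P\Big(\Big|\sum(\Phi_i-E\Phi_i)\Big|>Kb\Big)\le2e^{-(1+2/\eta)b}\le2e^{-b-2j}. \tag{3.4}$$

Each $x$ has a point $x'$ in the grid of mesh $2^{-j-b}$ such that $Q_{i+1}(x')\subset Q_i(x)\subset Q_{i-1}(x')$ for all these $i$. For each grid point we apply (3.4) three times. The total exceptional probability is at most $C2^{-j}$.

For (a), take $\ell_i=2^{2-i}$ and $\Phi_i=\ell_i^{-\beta}\operatorname{osc}(f,Q_{i-1}(x'))$. The means are bounded. So for large $A$ at most $b/6$ scales violate (a).

For (b), take $\ell_i=2\Lambda\rho_i$, $T=1+6(1+K)$ and

$$\Phi_i=\min\{T,\ \ell_i^{-\beta}\max_p\Psi(p,\rho_i)\},$$

where $[p-\Lambda\rho_i,p+\Lambda\rho_i]\subset Q_{i+1}(x')$. Removing $g$ changes $\ell_i^{-\beta}\Psi$ by a bounded amount. After rescaling, what remains is a fixed stationary ergodic process in $p$, maximized over an interval whose length tends to infinity as $\rho\to0$. Its marginal law is integrable. That law is also unbounded above, as one sees by adding a large smooth bump to $B$.

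Thus $E\Phi_i\ge T-1$ for small $\rho$, uniformly in $i$ and $x'$. Then $\sum(T-\Phi_i)\le(1+K)b$, so at most $b/6$ scales have $\Phi_i<1$. The others satisfy (b).

For (c), take $\ell_i=\delta_0\rho_i$. Let $\ell_i^\beta\Phi_i$ be the largest oscillation of $f$ on a subinterval of $Q_{i-1}(x')$ of length at most $\ell_i$. By scaling and continuity, $\delta_0^\beta(E\Phi_i+K)\to0$ uniformly as $\delta_0\to0$. So for small $\delta_0$ at most $b/6$ scales violate (c). □

Next we show that many gaps near the best trial point are likely to hide a lower value.

LEMMA 3.4. *Let $\hat x$ be the best of the first $n$ trial points of any sequential method. Fix $A>0$ and positive integers $j,b,s$. Call a scale $i\in(j,j+b]$ open if (a) holds at $\hat x$ and $Q_i(\hat x)$ contains a dyadic interval of length $2^{-i-s}$ with none of these trial points in its interior. Then*

$$P\big(\text{at least }b/4\text{ scales are open and }e_n\le2^{-(j+b)\beta}\big)\le e^{-cb},$$

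*where $c$ depends only on $A,s,\beta$.*

PROOF. Go through the scales in increasing order. Whenever such a dyadic interval exists, make an additional trial at the centre $y_i$ of the leftmost one, and put

$$Y_i=2^{i\beta}(f(y_i)-f_n^*).$$

Earlier centres are not interior to that interval. By (3.1) and $|y_i-\hat x|\le2^{-i}$, the variable $Y_i$ is conditionally normal with standard deviation in $[c2^{-s\beta},1]$.

Suppose that the conditional probability of $-1\le Y_i\le A$ is at least $1/16$. Then the conditional mean is at most $A+2$. So the conditional probability of $Y_i<-1$ is at least some $p=p(A,s,\beta)\in(0,1)$.

Give scale $i$ the weight $0$ if $Y_i<-1$, the weight $1+p$ if $-1\le Y_i\le A$, and the weight $1$ if $Y_i>A$ or no trial was made. In all cases the conditional mean of the weight is at most $1+p/16$. On the event in the lemma, the product of the weights is at least $(1+p)^{b/4}$. So that event has probability at most

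$$(1+p/16)^b(1+p)^{-b/4}\le e^{-pb/16}.\qquad\square$$

COROLLARY 3.5. *For every sequential method, a.s. $e_n>2^{-8\beta n}$ for all large $n$.*

PROOF. Use Lemma 3.3 with $\eta=1$ and $j=b=4n$. At most $n$ of the disjoint sets $Q_i(\hat x)\setminus Q_{i+1}(\hat x)$ contain a trial point. Hence at least $n$ of the good scales are open with $s=2$. Apply Lemma 3.4 and the Borel–Cantelli lemma. □

## 4 Convergence properties for a fixed reliability parameter

We begin with two deterministic lemmas. The first also holds for variable $r_k$.

LEMMA 4.1. *There is $C_0=C_0(a,q,N)\ge1$ with the following property. If $I$ is selected and $m(I)=\lambda(I)=H(I')>0$, with $I'$ in the window of $I$, then the convex hull of $I\cup I'$ has length at most $C_0|I|$.*

PROOF. Let $I=I_0,I_1,\dots,I_l=I'$ be consecutive intervals. Write $\lambda=\lambda(I)$ and $S_i=|I_0|+\dots+|I_{i-1}|$. Each $I_i$ lies in the window of $I$ and has $I'$ in its own window. So $H(I_i)\le\lambda\le m(I_i)$, and by (2.2), for $1\le i\le l$,

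$$z(I)-r_k\lambda|I|^\alpha\le M(I)\le M(I_i)\le z(I)+q\lambda S_i^\alpha-ar_k\lambda|I_i|^\alpha .$$

Hence $|I_i|\le((1+q)/a)^NS_i$. Since $l\le q$, the claim follows by induction. □

In the rest of this section $r_k=r$ is constant. The next lemma says that the method stops refining a region lying well above the best value.

LEMMA 4.2. *Let $U=[p-\rho,p+\rho]\subset[0,1]$, $D>0$ and $0<\delta\le1/(2C_0)$. Suppose that $\operatorname{osc}(f,J)<\kappa D/(4r)$ for all intervals $J\subset U$ with $|J|\le C_0\delta\rho$. Suppose also that*

$$z(I)\ge f_k^*+D,\qquad r\max\{\gamma(I),\xi\}|I|^\alpha<D \tag{4.1}$$

*whenever $k<n$, $I\in\mathcal P_k$, $I\subset U$ and $|I|\le\delta\rho$. Then each interval of $\mathcal P_n$ containing $p$ has length at least $\kappa\delta\rho/2$.*

PROOF. Put $s(I)=\operatorname{dist}(I,\mathbf R\setminus U)$. We claim that every interval selected at an iteration $k<n$ has $|I|>\delta s(I)$. Let $I$ be the first exception. Then $I\subset U$ and $|I|\le\delta\rho$.

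By (2.4) and (4.1), $rm(I)|I|^\alpha\ge D$ and $m(I)=\lambda(I)=H(I')$ for some $I'$ in the window. By Lemma 4.1, $I'\subset U$ and $|I'|\le C_0\delta\rho$. The parent $J$ of $I'$ was selected earlier, so

$$|J|>\delta s(J)\ge\delta\big(s(I)-C_0|I|-|J|\big)\ge|I|/2-|J|.$$

Thus $|I'|\ge\kappa|I|/4$. It follows that $rm(I)|I|^\alpha\le4r\,d(I')/\kappa<D$, a contradiction.

By the claim, a selected interval $J$ containing $p$ has $|J|>\delta(\rho-|J|)$. So $|J|>\delta\rho/2$, and both its parts have length at least $\kappa\delta\rho/2$. □

Since $f(0)\ne f(1)$ a.s., there are an interval $U_0\subset[0,1]$ and a number $D_0>0$, depending only on the path, such that

$$f\ge f_k^*+D_0\ \text{ on }U_0\quad\text{for all }k\ge2. \tag{4.2}$$

COROLLARY 4.3. *Let $\bar H_n=\max\{1,H^2,\dots,H^n\}$. At all iterations $k\le n$,*

$$\gamma(I)\le\Gamma\,\bar H_n^{1+\alpha/\theta}|I|^\theta,$$

*where $\Gamma$ is an a.s. finite random variable that does not depend on $n$ and can be chosen the same for all $\xi$ in a bounded range.*

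PROOF. We have $\gamma(I)|I|^\alpha\le\bar H_n|I|^\theta$. So Lemma 4.2 applies to $U_0$ and $D_0$ with $\delta=c\bar H_n^{-1/\theta}$, where $c$ is small and depends on the path. It gives $\Delta_k\ge\Delta_n\ge c'\bar H_n^{-1/\theta}$. Substitute this in (2.1). □

Given $\eta>0$, take $A,\rho,\delta_0$ from Lemma 3.3 with $\Lambda=1+4/\kappa$ and $\tau=\kappa/(4r)$. Fix any positive $\delta\le\min\{1/2,\delta_0\}/C_0$, and put $b=\lceil\eta j\rceil$. Let $\mathcal A(n,j)$ be the event that

$$r\max\{\gamma(I),\xi\}|I|^\alpha<\rho_i^\beta \tag{4.3}$$

for all $i\in(j,j+b]$, all $k<n$ and all $I\in\mathcal P_k$ with $|I|\le\delta\rho_i$.

LEMMA 4.4. *With constants independent of $n$, $j$ and $\xi$,*

$$P\big(\mathcal A(n,j)\text{ and }e_n\le2^{-(j+b)\beta}\big)\le Ce^{-cj}.$$

PROOF. Assume $\mathcal A(n,j)$. Let $i\in(j,j+b]$ be good for $\hat x$, take $p$ from (b), and put $U=[p-\rho_i,p+\rho_i]$.

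Consider an interval $I\subset U$ of some $\mathcal P_k$. Its last ancestor of length at least $4\rho_i$ is shorter than $4\rho_i/\kappa$. So this ancestor has an endpoint whose distance from $p$ lies in $[2\rho_i,\Lambda\rho_i]$. That endpoint is a trial point, and (b) gives $z(I)\ge f_k^*+\rho_i^\beta$.

Together with (c) and (4.3), this shows that Lemma 4.2 applies with $D=\rho_i^\beta$. Hence $U$ contains an open interval of length $\kappa\delta\rho_i/2$ free of the first $n$ trial points. Choose $s$ with $2^{-s}\le\kappa\delta\rho/4$. Then every good scale is open, and Lemmas 3.3 and 3.4 finish the proof. □

THEOREM 4.5. *Let $f$ be given by (1.3) with $\alpha<\beta<\min\{1,\alpha+\theta\}$, and fix all parameters of LT except $\xi$, with $r_k=r$. Then*

$$\lim_{\xi\to0}P(e_n\to0)=0.$$

*For $\xi=0$, a.s. no limit point of the trial sequence is a global minimizer.*

PROOF. Condition (1.2) holds with an a.s. finite $h$, so $\bar H_n\le\max\{1,h\}$. By Corollary 4.3, $\gamma(I)\le\Gamma'|I|^\theta$ at all iterations and for all $\xi\le1$, with $\Gamma'$ a.s. finite.

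Take $\eta=1$. The event $\mathcal A(n,j)$ holds for every $n$ provided

$$r\Gamma'<\rho^\beta2^{j(\alpha+\theta-\beta)},\qquad r\xi<\rho^\beta2^{-2j(\beta-\alpha)}.$$

The events $\{e_n\le2^{-2j\beta}\}$ increase with $n$. So for every $\xi\le1$ satisfying the second inequality, Lemma 4.4 gives

$$P(e_n\to0)\le P\big(r\Gamma'\ge\rho^\beta2^{j(\alpha+\theta-\beta)}\big)+Ce^{-cj}.$$

The right side tends to zero as $j\to\infty$. Both assertions follow. □

Thus, on these objectives, the threshold $r^*$ for local tuning in Theorem 3.8 of [9] cannot be chosen independently of $\xi$.

When $\beta=\alpha$, the estimates $H^k$ are unbounded, and the term $\gamma$ eventually brings the method back to each neglected interval. The next theorem shows how slowly this happens.

THEOREM 4.6. *Let $f$ be given by (1.3) with $\beta=\alpha$. For every LT method with constant $r$ and any $\xi\ge0$, a.s.*

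$$e_n=(\ln n)^{-\nu+o(1)},\qquad \nu=\frac{\alpha(\alpha+\theta)}{2\theta^2}.$$

*In particular, $\nu=(N+1)/(2N^2)$ for $\theta=1$, and $\nu=1$ for $\theta=\alpha$.*

PROOF. Constants in pathwise estimates may depend on the path.

*Lower bound.* By Lemma 3.1 and Corollary 4.3, up to iteration $n$ we have

$$\gamma(I)\le C\big((\ln n)^{\nu/\alpha}|I|\big)^\theta.$$

Let $n_j$ be the largest integer with $(\ln n_j)^{\nu/\alpha}\le2^j/j$. For large $j$, all intervals with $|I|\le2^{-j}$ have $\gamma(I)\le1$ up to iteration $n_j$.

Fix $\eta>0$, and choose $\delta$ so that also $r\max\{1,\xi\}\delta^\alpha<1$. Then $\mathcal A(n_j,j)$ holds for all large $j$. By Lemma 4.4 and the Borel–Cantelli lemma, eventually $e_{n_j}>2^{-(j+\lceil\eta j\rceil)\alpha}$. Since $e_n$ is nonincreasing,

$$e_n\ge(\ln n)^{-\nu(1+\eta)-o(1)}.$$

Now let $\eta\to0$ along a sequence.

*Upper bound.* Put $L=\ln n$, and call an interval *short* if its length is below $n^{-1/2}$. All but at most $\sqrt n/\kappa$ iterations select a short interval. By (3.1), each trial creates an interval with $H\ge c\sqrt L$ with conditional probability at least $n^{-1/2}$, for a small deterministic $c$. So a.s., for large $n$, a short interval $I^\circ$ with $H(I^\circ)\ge c\sqrt L$ is created before iteration $n/2$.

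Let $k<n$ be the next iteration that selects a short interval. Then $I^\circ\in\mathcal P_k$, so $H^k\ge c\sqrt L$. By Lemma 3.1, the least characteristic is at least $f^*-n^{-\alpha/3}$. Hence

$$a\gamma(I)|I|^\alpha\le z(I)-f^*+n^{-\alpha/3},\qquad I\in\mathcal P_k. \tag{4.4}$$

For the longest interval, (4.4) gives $H^k\Delta_k^\theta\le C$. Consequently $\gamma(I)\ge c(L^{\nu/\alpha}|I|)^\theta$ for all $I\in\mathcal P_k$.

Now let $I$ contain a global minimizer, and fix $\eta\in(0,\alpha)$. Then

$$e_n\le z(I)-f^*\le C|I|^{\alpha-\eta}.$$

By (4.4), either $|I|^{\alpha-\eta}\le n^{-\alpha/3}$ or $L^{\nu\theta/\alpha}|I|^{\theta+\eta}\le C$. In both cases

$$e_n\le C\,L^{-\nu\frac{\theta(\alpha-\eta)}{\alpha(\theta+\eta)}}.$$

Letting $\eta\to0$ completes the proof. □

## 5 Acceleration with a growing reliability parameter

A single local estimate can be much too small. However, the selection rule keeps neighbouring intervals comparable in length, and long runs of small increments are rare. A subpolynomial growth of $r$ is therefore enough.

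THEOREM 5.1. *Let $f$ be given by (1.3) and let (2.5) hold. Consider an LT method with $\xi=0$ and a nondecreasing sequence $r_k$ such that*

$$\frac{\ln r_k}{(\ln k)^{3/4}}\to\infty,\qquad\frac{\ln r_k}{\ln k}\to0. \tag{5.1}$$

*Then a.s.*

$$e_n=\exp(-n^{1-o(1)}).$$

*Moreover, a.s. as $\varepsilon\to0$, search accuracy $\varepsilon$ is reached after at most $(\ln(1/\varepsilon))^{1+o(1)}$ trials, and the error is then at most $\varepsilon^{\beta-o(1)}$.*

PROOF. Put $L=\ln n$. The assertions of Parts 1–4 hold a.s. for all large $n$ and concern iterations $k\le n$. By Lemma 3.1 we may assume $\operatorname{osc}(f,I)\le L|I|^\beta$ for all intervals involved. In particular $m(I)\le H^k\le L$.

Call an interval $\tau$-*flat* if $d(I)\le\tau|I|^\beta$, and call a trial $\tau$-flat if it creates such an interval. By (3.1), each trial is $\tau$-flat with conditional probability at most $C\tau$. So if $l$ trials are each designated before their values are seen, the probability that all of them take place and are $\tau$-flat is at most $(C\tau)^l$.

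*Part 1. The estimate on the selected interval.* Let $I$ be selected. If $m(I)=\lambda(I)$, then Lemma 4.1 and $\beta\ge\alpha$ give

$$m(I)\le C_0L|I|^{\beta-\alpha}. \tag{5.2}$$

By (2.4) and (4.2), an interval $J\subset U_0$ is split only if $r_nL|J|^\alpha\ge D_0$. Considering the interval that contains the centre of $U_0$, we get $\Delta_k^{-\alpha}\le Cr_nL$, with $C$ depending on the path. Since $\alpha+\theta>\beta$, whichever term attains the maximum in (2.1),

$$m(I)|I|^\alpha\le Cr_nL^2|I|^\beta. \tag{5.3}$$

*Part 2. Adjacent intervals have length ratio at most $G=\exp(C_1\sqrt L)$*, where $C_1$ is a large constant.

Suppose that $I$ is selected while an adjacent interval $J$ has $|J|\ge\sqrt G\,|I|$. From $M(I)\le M(J)$ and $z(J)\le z(I)+d(I)$ we get

$$m(J)\le(2/a)G^{-\alpha/2}m(I)<m(I).$$

Since $m(J)\ge\gamma(J)\ge\gamma(I)$, it follows that $m(I)=\lambda(I)$. Also $m(J)\ge H(I)$. By (5.2), $I$ is therefore $\tau_1$-flat, where $\tau_1=(2C_0/a)LG^{-\alpha/2}$.

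Now suppose that $J,J'\in\mathcal P_k$ share an endpoint $v$ and $|J'|<|J|/G$. Consider the successive intervals ending at $v$ on the side of $J'$. The first has length at least $\kappa|J|$, and each is at least $\kappa$ times as long as its predecessor. Hence at least

$$l=\big\lfloor\ln G/(2\ln(1/\kappa))\big\rfloor$$

consecutive members of this chain have lengths in $[|J|/G,\ |J|/\sqrt G\,]$. None of them is the first member. Each was selected while its neighbour across $v$ contained $J$, so each is $\tau_1$-flat.

The trials creating them are designated by the index of $v$, the side, and a starting position in the chain. The probability of this situation is thus at most $2n^2(C\tau_1)^l$. For large $C_1$ this is at most $n^{-2}$, and the Borel–Cantelli lemma applies.

*Part 3. There is no long flat run.* Put $s=\lceil L^{1/4}\rceil$ and

$$K=(2s+2)G^{2s+2}=\exp(O(L^{3/4})),\qquad\tau_2=\exp(-C_2L^{3/4}).$$

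We show that for large $C_2$ no $2s+2$ consecutive intervals of $\mathcal P_k$ are all $\tau_2$-flat.

Such a run is created by at least $s+1$ distinct $\tau_2$-flat trials. Let the earliest be at $x^t$ and split an interval of length $\ell$. By Part 2, each of the others lies within $K\ell$ of $x^t$ and splits an interval of length at least $\kappa\ell/K$.

Trials after $x^t$ with these two properties are at mutual distances at least $\kappa^2\ell/K$. So there are at most $3K^2/\kappa^2$ of them, and each is recognized before its value is seen. Summing over $t$ and over the choices of $s$ such trials, we bound the probability by $n(CK^2\tau_2)^s$. For large $C_2$ this is at most $n^{-2}$.

*Part 4. Only nearly optimal intervals are selected.* Let $n/2\le k\le n$. Take $2s+2$ consecutive intervals of $\mathcal P_k$, one of which contains a global minimizer. By Part 3, some interval $J$ among them is not $\tau_2$-flat. By Part 2, $z(J)\le f^*+KL|J|^\beta$. Therefore

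$$M(J)\le z(J)-ar_kd(J)\le f^*+(KL-ar_k\tau_2)|J|^\beta\le f^*,$$

by the first condition in (5.1). So the selected interval $I$ also has $M(I)\le f^*$. By (2.2) and (5.3),

$$f\le f^*+r_n^3|I|^\beta\quad\text{on }I. \tag{5.4}$$

*Part 5. Counting the trials.* A point is interior to at most $C$ selected intervals with lengths in $(2^{-j-1},2^{-j}]$, because each split shortens an interval by a factor of at most $1-\kappa$. So the number of these intervals that satisfy (5.4) is at most

$$C2^j\operatorname{meas}\{f\le f^*+r_n^32^{-j\beta}\}.$$

By Lemma 3.2, this quantity has mean at most $Cr_n^{3/\beta}$.

Put $j_n=\lfloor n\,r_n^{-3/\beta}L^{-2}\rfloor$, which is $n^{1-o(1)}$ by (5.1). By Markov's inequality, the sum of these quantities over $0\le j<j_n$ is less than $n/2$, except with probability $C/L^2$. These probabilities are summable over $n=2^i$.

Hence a.s., for large $n=2^i$, some iteration $k\in[n/2,n)$ selects an interval of length at most $2^{-j_n}$. By (5.4),

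$$e_n\le r_n^32^{-\beta j_n}=\exp(-n^{1-o(1)}).$$

Monotonicity extends this to all $n$, and Corollary 3.5 gives the opposite inequality.

The same estimate shows that search accuracy $\varepsilon$ is reached at an iteration $k_\varepsilon\le(\ln(1/\varepsilon))^{1+o(1)}$. Since $k_\varepsilon\to\infty$, we may use (5.4) with $n=k_\varepsilon$. It bounds the error by $r_{k_\varepsilon}^3\varepsilon^\beta=\varepsilon^{\beta-o(1)}$. □

Finally, we compare this with the use of the exact global constant.

PROPOSITION 5.2. *Let $f$ be given by (1.3) with $\beta>\alpha$. Run Algorithm 2.1 above with fixed $r>1$ and with every $m(I)$ replaced by a constant $h$ satisfying (1.2). Then a.s. it needs at least $\varepsilon^{-(1-\alpha/\beta)+o(1)}$ trials to reach search accuracy $\varepsilon$.*

PROOF. Constants may depend on the path. By (1.2) and (2.3),

$$M(J)\le f(x)-(r-1)h(\kappa|J|)^\alpha,\qquad x\in J.$$

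When accuracy $\varepsilon$ is reached, every characteristic is at least $f^*-rh\varepsilon^\alpha$.

Fix $\beta'\in(\alpha,\beta)$. Within distance $\varepsilon^{\alpha/\beta'}$ of a global minimizer we have $f\le f^*+C\varepsilon^\alpha$. So every interval meeting this neighbourhood has length at most $C\varepsilon$, and there are at least $c\varepsilon^{\alpha/\beta'-1}$ such intervals. Let $\beta'\to\beta$. □

## 6 Conclusion

We have determined how local tuning behaves on the objectives (1.3) under condition (2.5). With a fixed reliability parameter and $\beta>\alpha$, it misses the global minimum with probability tending to one as $\xi\to0$. With $\beta=\alpha$, it converges only logarithmically. No fixed enlargement of $r$ or of the window changes these conclusions.

With $\xi=0$ and the growth (5.1), the same methods converge nearly exponentially without knowing the smoothness or the scale of the objective. For $\beta>\alpha$ they reduce the number of trials from a power of $1/\varepsilon$, required with the exact global constant, to $(\ln(1/\varepsilon))^{1+o(1)}$.

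The results are asymptotic and concern a one-dimensional random model. They do not conflict with the experiments of [9], which use piecewise smooth functions at a fixed accuracy. The slowest growth of $r_k$ that gives nearly exponential convergence remains open.
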